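\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}

\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\ox}{\overline{x}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}
\title{\sffamily The Exact Step-Size Limit of Inertial Three-Operator Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cevher, V\~u and Yurtsever proved that inertial forward-Douglas-Rachford splitting converges for step sizes $\gamma<2\beta$, where $\beta$ is the cocoercivity constant. Later work on three-operator splitting extended the range to $\gamma<4\beta$. We show that the same recursion, with negative inertia of period two, converges for every $\gamma<8\beta$. With finitely many inertial terms it converges for every $\gamma<(12+8\sqrt2)\beta\approx23.31\beta$. We make no additional assumption on the operators, and all weak and strong convergence conclusions are kept. The constant $12+8\sqrt2$ is optimal: from this value on, every rule for inertia and relaxation fails on one convex quadratic problem, even if the rule is adaptive and has unlimited memory.
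\end{abstract}

\section{Introduction}

We study the following monotone inclusion.

\begin{problem}[Sum of three operators]\label{p:mono}
On a real Hilbert space $\HH$, let $A$ and $B$ be maximally monotone, and let $Q\colon\HH\to\HH$ satisfy, for some $\beta>0$,
\[
\scal{x-y}{Qx-Qy}\ge\beta\|Qx-Qy\|^2\qquad\forall x,y\in\HH .
\]
Find an element of $\mathcal X^\star=\zer(A+B+Q)$.

\noindent\textbf{Assumption.} Throughout, $\mathcal X^\star\neq\varnothing$.
\end{problem}

Its main instance comes from optimization.

\begin{problem}[Sum of three convex functions]\label{p:cvx}
Minimize $f+g+h$ over $\HH$, where $f$ and $g$ are proper, lower semicontinuous and convex, and $h$ is convex with an $L$-Lipschitz gradient. We assume that $\partial f+\partial g+\nabla h$ has a zero.
\end{problem}

The method of Davis and Yin \cite{DY} solves Problem~\ref{p:mono} by iterating an operator $T$ built from $\gamma Q$ and the resolvents of $\gamma A$ and $\gamma B$. Cevher, V\~u and Yurtsever \cite{CVY} added inertia in the sense of \cite{AA}, and called the result inertial forward-Douglas-Rachford splitting (IFDR); see also \cite{CTY}. Their main result \cite[Theorem~1]{CVY} assumes $\gamma<2\beta$. It gives square-summable increments, weak convergence to a solution, and strong convergence under demiregularity or uniform monotonicity.

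Dao and Phan \cite{DP} and Arag\'on-Artacho and Torregrosa-Bel\'en \cite{AT} showed that under-relaxation extends the range of the Davis--Yin method to $\gamma<4\beta$. To our knowledge this is the largest published range for Problem~\ref{p:mono}. Other developments include weaker conditions on the inertia \cite{MFP}, two inertial terms \cite{IJS} and variable step sizes \cite{ADT}. These analyses, like the general theory of iterations with memory in \cite{CG}, rest on the fact that $T$, or a relaxation of it, is averaged. This fact fails when $\gamma\ge4\beta$.

For such step sizes $\Id-T$ is still cohypomonotone. Proximal methods apply to operators of this kind \cite{IPS,CP}, but they need a resolvent of $\Id-T$. That resolvent can be approximated by inner iterations if the product of the cohypomonotonicity and Lipschitz constants is less than one \cite{PXC,AKW}. For $\Id-T$, the worst-case constants make this condition at least as restrictive as $\gamma<(2+2\sqrt2)\beta\approx4.83\beta$.

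We determine exactly how far inertia can extend the step size. The results are as follows.
\begin{center}
\begin{tabular}{l|l|l}
Inertia & Outcome & Reference\\\hline
one nonnegative term & can fail if $\gamma\ge4\beta$ & Proposition~\ref{pr:pos}\\
one negative term & converges if $\gamma<8\beta$ & Theorem~\ref{t:main}\\
two terms & converges if $\gamma\le11.35\beta$ & Theorem~\ref{t:main}\\
finitely many terms & converges if $\gamma<(12+8\sqrt2)\beta$ & Theorem~\ref{t:main}\\
any rule, any memory & can fail if $\gamma\ge(12+8\sqrt2)\beta$ & Theorem~\ref{t:lower}
\end{tabular}
\end{center}
The convergence proof has two new ingredients. The first is a one-parameter family of inequalities for $\Id-T$, which controls all of its Yosida regularizations. The second is a choice of inertia under which the stored iterates track these regularizations on separate time scales.

Section~\ref{s:pre} fixes the notation and proves the inequalities. Section~\ref{s:alg} contains the method and the convergence theorem, and Section~\ref{s:cvx} specializes them to Problem~\ref{p:cvx}. Section~\ref{s:ex} gives the two counterexamples.

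\section{Notation \& Preliminaries}\label{s:pre}

We write $\weakly$ for weak convergence and $J_A=(\Id+A)^{-1}$ for the resolvent.

\textbf{Uniform monotonicity.} $A$ is uniformly monotone at $y$ if there is an increasing $\phi\colon[0,+\infty[\to[0,+\infty]$, vanishing only at $0$, with $\scal{x-y}{u-v}\ge\phi(\|x-y\|)$ whenever $u\in Ax$ and $v\in Ay$.

\textbf{Demiregularity.} $Q$ is demiregular at $y$ if $y_n\weakly y$ and $Qy_n\to Qy$ imply $y_n\to y$.

\textbf{Standard facts.} We use the following results from \cite{BC}. The graph of a maximally monotone operator is sequentially closed in the weak--strong topology. A cocoercive operator on $\HH$ is maximally monotone, and so is the sum of a maximally monotone operator and a bounded skew linear operator. A strongly monotone Lipschitz map on $\HH$ is bijective and has a Lipschitz inverse. Opial's lemma states that $(w_n)$ converges weakly to a point of a nonempty set $Z$ if $\|w_n-z\|$ converges for every $z\in Z$ and all weak sequential cluster points of $(w_n)$ lie in $Z$.

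\textbf{Residual.} For $\gamma>0$, set
\[
G=\Id-T=J_{\gamma B}-J_{\gamma A}\circ(2J_{\gamma B}-\Id-\gamma Q\circ J_{\gamma B}).
\]
By the definition of the resolvents,
\begin{equation}\label{e:zer}
\zer G=\{x+\gamma u \mid u\in Bx,\ -u-Qx\in Ax\}.
\end{equation}
Hence $\zer G\ne\varnothing$ and $J_{\gamma B}(\zer G)=\mathcal X^\star$.

\textbf{Chains.} Put $c_\star=3+2\sqrt2$, so that $4c_\star=12+8\sqrt2$, and let $c\in[1,c_\star[$. Define
\begin{equation}\label{e:E}
E(t)=t^2-(c+1)t+2c=\Big(t-\frac{c+1}2\Big)^2+\Delta,\qquad
\Delta=\frac{(c_\star-c)(c-c_\star^{-1})}4>0 .
\end{equation}
The map $t\mapsto t(t-1)/c$ is an increasing bijection from $[1,c]$ onto $[0,c-1]$. We define $\omega$ on $[0,+\infty[$ by
\[
\omega\Big(\frac{t(t-1)}c\Big)=\frac{c(c-t)}{tE(t)}\quad(1\le t\le c),\qquad
\omega(\mu)=0\quad(\mu\ge c-1).
\]
In particular $\omega(0)=c-1$. A \emph{$c$-chain of length $m$} is a sequence $0=\mu_0<\mu_1<\dots<\mu_m$ whose gaps $\rho_j=\mu_j-\mu_{j-1}$ satisfy
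\begin{equation}\label{e:chain}
\rho_j\,\omega(\mu_{j-1})<1\quad(1\le j\le m),\qquad\text{and for which}\quad \mu_m>c-1 .
\end{equation}

The convergence proof relies on three lemmas. The case $\mu=c-1$ of the first is the inequality behind the bound $4\beta$ in \cite{DP,AT}. We obtain the other cases by giving unequal weights to the three monotonicity inequalities, as is done in performance estimation \cite{RTBG}.

\begin{lemma}\label{l:key}
Let $c\in[1,c_\star[$ and $0<\gamma\le4c\beta$. Then $G$ is $(2+4c)$-Lipschitz. Moreover, for all $w',w''\in\HH$, the differences $w=w'-w''$ and $r=Gw'-Gw''$ satisfy
\begin{equation}\label{e:key}
\scal{w+\mu r}{r}\ge-\omega(\mu)\|w+\mu r\|^2\qquad\forall\mu\ge0 .
\end{equation}
In particular,
\begin{equation}\label{e:cohypo}
\scal{w}{r}\ge-(c-1)\|r\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Set $x=J_{\gamma B}w'-J_{\gamma B}w''$, $q=\gamma QJ_{\gamma B}w'-\gamma QJ_{\gamma B}w''$ and $y=x-r$. By the assumptions on $A$, $B$ and $Q$, the quantities
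\[
I_A=\scal{y}{2x-w-q-y},\qquad I_B=\scal{x}{w-x},\qquad I_Q=\scal xq-\frac{\|q\|^2}{4c}
\]
are nonnegative. It follows that $\|x\|\le\|w\|$, $\|2x-w\|\le\|w\|$, $\|q\|\le4c\|x\|$ and $\|y\|\le\|2x-w-q\|$, which gives the Lipschitz bound. Expanding $I_A$ yields
\begin{equation}\label{e:id}
I_A+I_B=\scal rw-\|r\|^2-\scal yq .
\end{equation}

Fix $t\in[1,c]$ and put $\nu=c-t$, $s=2c-t$ and $E=E(t)$. Then $s^2-t^2=4c\nu$, $sx-ty=2\nu x+tr$ and $E=s-t\nu>0$. We use \eqref{e:id}, and complete the square first in $q$ and then in $x$:
\begin{align*}
0&\le t^2I_A+s^2I_B+stI_Q\\
&=t^2\scal rw-t^2\|r\|^2+4c\nu\scal x{w-x}+t\scal{2\nu x+tr}{q}-\frac{st}{4c}\|q\|^2\\
&\le t^2\scal rw-t^2\|r\|^2+4c\nu\scal x{w-x}+\frac{ct}s\|2\nu x+tr\|^2\\
&=t^2\scal rw+\frac{t^2(ct-s)}s\|r\|^2+\frac{4c\nu}s\Big(\scal x{sw+t^2r}-E\|x\|^2\Big)\\
&\le t^2\scal rw+\frac{t^2(ct-s)}s\|r\|^2+\frac{c\nu}{sE}\|sw+t^2r\|^2 .
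\end{align*}
Multiply by $E/s$. Since $E+2c\nu=s(1+\nu)$ and $(ct-s)E+c\nu t^2=s^2(t-1)$, we get
\[
0\le c\nu\|w\|^2+t^2(1+\nu)\scal wr+t^2(t-1)\|r\|^2=\scal{cw+t(t-1)r}{\nu w+tr}.
\]
For $\mu=t(t-1)/c$ we have $\nu w+tr=\nu(w+\mu r)+(tE/c)\,r$. This proves \eqref{e:key} for $\mu\le c-1$. The case $t=c$ is \eqref{e:cohypo}, which implies \eqref{e:key} for $\mu>c-1$.
\end{proof}

\begin{lemma}\label{l:chain}
Let $c\in[1,c_\star[$. There is a $c$-chain of length
\begin{enumerate}
\item $m=1$ if $c<2$;
\item $m=2$ if $c\ge2$ and $(c-1)^2(c-2)<c$, for example if $4c=11.35$;
\item $m\le1+65\pi/\sqrt\Delta$ in all cases.
\end{enumerate}
\end{lemma}

\begin{proof}
1: Take $\mu_1=1$.

2: Choose $\mu_1$ with $(c-1)(c-2)/c<\mu_1<1/(c-1)$. Then $\mu_1=t(t-1)/c$ with $c-1<t<c$. Hence $\mu_1+1/\omega(\mu_1)=t/(c-t)>c-1$, and any $\mu_2$ strictly between $c-1$ and $t/(c-t)$ will do.

3: Let $t_0=1$ and $t_j=t_{j-1}+E(t_{j-1})/60$. Since $E\ge\Delta>0$, there is a first index $m$ with $t_m>c$. Set $\mu_j=t_j(t_j-1)/c$, so that $\mu_m>c-1$. On $[1,c]$ we have $E\le c<6$ and $|E'|<5$. Thus $t_j+t_{j-1}-1<2c$, so $\rho_j<E(t_{j-1})/30$ and $\rho_j\omega(\mu_{j-1})\le c(c-1)/30<1$. For $j<m$ we have $E\le\frac{13}{12}E(t_{j-1})$ on $[t_{j-1},t_j]$. The integral of $1/E$ over each of these $m-1$ intervals is therefore at least $1/65$, whereas its integral over $\RR$ is $\pi/\sqrt\Delta$.
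\end{proof}

\begin{lemma}\label{l:reg}
Let $c\in[1,c_\star[$, let $0<\gamma\le4c\beta$, and let $(\mu_j)_{0\le j\le m}$ be a $c$-chain. Then each $F_j=\Id+\mu_jG$ is bijective and $G_j=G\circ F_j^{-1}$ is Lipschitz. For $1\le j\le m$, the map $S_j=\rho_j^{-1}\Id+G_{j-1}$ is strongly monotone and Lipschitz, and
\begin{equation}\label{e:yos}
G_j(z+\rho_jG_{j-1}z)=G_{j-1}z\qquad\forall z\in\HH .
\end{equation}
All the moduli depend only on $c$ and the chain.
\end{lemma}

\begin{proof}
We have $F_0=\Id$ and $G_0=G$. Suppose that $F_{j-1}$ is bijective and $G_{j-1}$ is Lipschitz. By \eqref{e:key} and \eqref{e:chain}, $S_j$ is strongly monotone with modulus $\rho_j^{-1}-\omega(\mu_{j-1})>0$. It is also Lipschitz, so it has a Lipschitz inverse on $\HH$. Now $F_j=(\rho_jS_j)\circ F_{j-1}$. Hence $F_j$ is bijective and $G_j=G_{j-1}\circ(\rho_jS_j)^{-1}$, which gives \eqref{e:yos} and completes the induction.
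\end{proof}

\section{Algorithm \& Convergence}\label{s:alg}

Algorithm~\ref{a:ifdr} is IFDR with $m$ inertial terms. For $m=1$ it is the recursion of \cite[Algorithm~1]{CVY}, and we then write $\tau_n=\tau_{n,1}$. We allow the inertia to be negative. This possibility appears in the remarks and experiments of \cite{CVY}, and corresponds to the mean value iterations treated in \cite{CG}.

\begin{algorithm}[H]
\caption{IFDR with $m$ inertial terms}\label{a:ifdr}
\begin{algorithmic}
\STATE \textbf{Input:} $\ox_{1-m}=\dots=\ox_1\in\HH$, step size $\gamma>0$, real numbers $\tau_{n,i}$ and $\lambda_n$.
\FOR{$n=1,2,\dots$}
\STATE $w_n=\ox_n+\sum_{i=1}^m\tau_{n,i}(\ox_{n+1-i}-\ox_{n-i})$
\STATE $x_n=J_{\gamma B}w_n$
\STATE $y_n=J_{\gamma A}(2x_n-w_n-\gamma Qx_n)$
\STATE $\ox_{n+1}=w_n+\lambda_n(y_n-x_n)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Given a chain of length $m$ and $\varepsilon>0$, define
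\[
a_j=\frac{\varepsilon^{j+1}}{\rho_{j+1}}\quad(0\le j<m),\qquad
b_j=\frac{\varepsilon^{j+1}}{\rho_j}\quad(0<j\le m),\qquad a_m=b_0=0 .
\]

\begin{theorem}\label{t:main}
Fix $c\in[1,c_\star[$ and a $c$-chain of length $m$. There is $\varepsilon_0>0$, depending only on $c$ and the chain, with the following property. Let $\varepsilon\in\left]0,\varepsilon_0\right]$, and suppose that for every $n\geq1$, with $j\in\{0,\dots,m\}$ the remainder of $n-1$ modulo $m+1$,
\begin{enumerate}[(i)]
\item $\gamma\in\left]0,4c\beta\right]$;
\item $\tau_{n,i}=b_j-1$ for $i<m$, and $\tau_{n,m}=a_j+b_j-1$;
\item $\lambda_n=\varepsilon$ if $j=0$, and $0\le\lambda_n\le\varepsilon^{m+2}$ if $j>0$.
\end{enumerate}
Then, for every instance of Problem~\ref{p:mono} and every starting point, there is $w\in\zer G$ such that:
\begin{enumerate}
\item $\sum_n\|\ox_{n+1}-\ox_n\|^2<+\infty$ and $\sum_n\|x_n-y_n\|^2<+\infty$.
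\item $\ox_n\weakly w$.
\item $x_n\weakly x^\star$ and $y_n\weakly x^\star$, where $x^\star=J_{\gamma B}w\in\mathcal X^\star$.
\item $x_n\to x^\star$ strongly if $Q$ is demiregular at $x^\star$, or if $A$ or $B$ is uniformly monotone at $x^\star$.
\end{enumerate}
By Lemma~\ref{l:chain}, such parameters exist for every $\gamma<(12+8\sqrt2)\beta$. One can take $m=1$ if $\gamma<8\beta$, $m=2$ if $\gamma\le11.35\beta$, and $m=O\big((12+8\sqrt2-\gamma/\beta)^{-1/2}\big)$ in general.
\end{theorem}

\begin{remark}\label{r:one}
For $\gamma<8\beta$ the chain is $(0,1)$, and for small $\varepsilon$ one may use
\[
(\tau_n,\lambda_n)=(\varepsilon-1,\ \varepsilon)\quad\text{for odd }n,\qquad
(\tau_n,\lambda_n)=(\varepsilon^2-1,\ \varepsilon^3)\quad\text{for even }n .
\]
Here $\inf_n\lambda_n>0$, as in \cite[Theorem~1]{CVY}. That theorem takes nonnegative inertia, and Proposition~\ref{pr:pos} shows that this requirement must be given up in order to reach $4\beta$.
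\end{remark}

\begin{remark}
Condition (ii) says that
\begin{equation}\label{e:w}
w_n=\ox_{n-m}+a_j(\ox_{n-m+1}-\ox_{n-m})+b_j(\ox_n-\ox_{n-m}),
\end{equation}
which is a convex combination of at most three stored points when $\varepsilon$ is small. If $\lambda_n=0$ whenever $j>0$, then $m+1$ consecutive updates of $\ox_n$ need only one evaluation each of $J_{\gamma A}$, $J_{\gamma B}$ and $Q$.
\end{remark}

\begin{remark}
Theorem~\ref{t:main} concerns the range of convergence. We have not optimized $\varepsilon_0$, and we do not claim that the larger steps are faster. The limit $12+8\sqrt2$ is optimal by Theorem~\ref{t:lower}, but we make no such claim for the bounds obtained with a fixed $m$.
\end{remark}

\subsection{Proof of Theorem~\ref{t:main}}

We show that a weighted mean of the stored points performs inexact proximal steps on $G$ with parameter $\mu_m$. Using such steps to offset cohypomonotonicity is the idea of \cite{IPS,CP}. As in the hybrid extragradient method \cite{SS}, the mean moves along exact values of $G$, so that square-summable errors suffice.

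We take $\varepsilon\le1$. The letter $K$ denotes positive constants, which may change from line to line and depend only on $c$ and the chain. The symbol $O(\xi)$ stands for a vector of norm at most $K\xi$. We require $\varepsilon$ to be small finitely many times, each time in terms of such constants. These requirements define $\varepsilon_0$.

\medskip\noindent\textbf{Step 1: sweeps.}
For $k\ge0$, sweep $k$ consists of the iterations $n=k(m+1)+j+1$ with $0\le j\le m$. Suppressing $k$, we write for these $n$
\[
z_j=\ox_{n-m},\quad z_j^+=\ox_{n+1},\quad d_j=z_j^+-z_j,\quad v_j=w_n,\quad r_j=Gv_j,\quad \eta_j=\lambda_n/\varepsilon^{j+1}.
\]
Then $z_j^+$ is the value of $z_j$ in sweep $k+1$, and we use the superscript $+$ in this sense for other quantities too. By (iii), $\eta_0=1$ and $0\le\eta_j\le\varepsilon$ for $j\ge1$. Put $s_j=(z_j-z_{j-1})/\rho_j$ for $1\le j\le m$, and $s_{m+1}=0$. By \eqref{e:w}, the sweep reads
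\begin{equation}\label{e:sweep}
\begin{aligned}
v_0&=z_0+\varepsilon s_1,\\
v_j&=z_j+\varepsilon^{j+1}\big(s_{j+1}-s_j+d_{j-1}/\rho_j\big)&&(1\le j\le m),\\
z_j^+&=v_j-\varepsilon^{j+1}\eta_jr_j&&(0\le j\le m).
\end{aligned}
\end{equation}
Set $e_0=0$ and
\[
e_j=s_j-G_{j-1}z_{j-1}\quad(1\le j\le m),\qquad M^2=\sum_{j=1}^m\|e_j\|^2,\qquad N^2=M^2+\|Gz_0\|^2,
\]
with $M,N\ge0$. Since $z_j=z_{j-1}+\rho_jG_{j-1}z_{j-1}+\rho_je_j$, identity \eqref{e:yos} and the Lipschitz continuity of $G_j$ give $G_jz_j=G_{j-1}z_{j-1}+O(\|e_j\|)$. Therefore
\begin{equation}\label{e:s}
s_1=Gz_0+e_1,\qquad s_{j+1}-s_j=e_{j+1}+O(\|e_j\|)\quad(1\le j<m).
\end{equation}
It follows that $s_j=Gz_0+O(M)$ for $1\le j\le m$, and hence
\begin{equation}\label{e:z}
z_j=z_0+\mu_jGz_0+O(M)\qquad(0\le j\le m).
\end{equation}
As $G$ is Lipschitz, induction on $j$ in \eqref{e:sweep} now gives
\begin{equation}\label{e:rough}
v_j-z_j=O(\varepsilon^{j+1}N),\qquad r_j=O(N),\qquad d_j=O(\varepsilon^{j+1}N)\qquad(0\le j\le m).
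\end{equation}
In particular $r_0=Gz_0+O(\varepsilon N)$. Inserting this, \eqref{e:s} and \eqref{e:rough} into \eqref{e:sweep}, we obtain
\begin{equation}\label{e:d}
d_{j-1}=\varepsilon^je_j+O\big(\varepsilon^j(\|e_{j-1}\|+\varepsilon N)\big)\qquad(1\le j\le m).
\end{equation}

\medskip\noindent\textbf{Step 2: the errors $e_j$.}
Let $1\le j\le m$. We have $e_j=z_j/\rho_j-S_jz_{j-1}$. By \eqref{e:rough} and \eqref{e:d},
\[
e_j^+=\Big[e_j-\big(S_j(z_{j-1}+\varepsilon^je_j)-S_jz_{j-1}\big)\Big]+O\big(\varepsilon^j(\|e_{j-1}\|+\varepsilon N)\big).
\]
By Lemma~\ref{l:reg}, the maps $S_j$ have a common strong monotonicity modulus $2\sigma>0$ and a common Lipschitz constant. The squared norm of the bracket is thus at most $(1-4\sigma\varepsilon^j+K\varepsilon^{2j})\|e_j\|^2$. For small $\varepsilon$ this is at most $(1-\sigma\varepsilon^j)^2\|e_j\|^2$, and $\sigma\varepsilon<1$. The triangle inequality and the convexity of the square then yield
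\[
\|e_j^+\|^2\le(1-\sigma\varepsilon^j)\|e_j\|^2+K\varepsilon^j\big(\|e_{j-1}\|^2+\varepsilon^2N^2\big).
\]
We restore the sweep index, sum over $0\le k\le\ell$, and divide by $\sigma\varepsilon^j$:
\[
\sum_{k\le\ell}\|e_{j,k}\|^2\le K\varepsilon^{-j}N_0^2+K\sum_{k\le\ell}\|e_{j-1,k}\|^2+K\varepsilon^2\sum_{k\le\ell}N_k^2 .
\]
Since $e_{0,k}=0$, induction on $j$ gives
\begin{equation}\label{e:track}
\sum_{k\le\ell}M_k^2\le K\varepsilon^{-m}N_0^2+K\varepsilon^2\sum_{k\le\ell}N_k^2\qquad\forall\ell\ge0 .
\end{equation}

\medskip\noindent\textbf{Step 3: the weighted mean.}
For small $\varepsilon$ the weights $\pi_j=(1-a_j)/\varepsilon^{j+1}$ are positive. Set $\Pi=\sum_{j=0}^m\pi_j$ and $p=\Pi^{-1}\sum_{j=0}^m\pi_jz_j$. When we sum $d_j/\varepsilon^{j+1}$ over $j$ using \eqref{e:sweep}, the vectors $s_j$ cancel, and $d_{j-1}/\rho_j=a_{j-1}d_{j-1}/\varepsilon^j$. This gives the exact identity
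\begin{equation}\label{e:p}
\Pi(p^+-p)=-\sum_{j=0}^m\eta_jr_j .
\end{equation}
We have $\Pi\ge\pi_m=\varepsilon^{-m-1}$, so $\pi_j/\Pi\le\varepsilon$ for $j<m$. Hence $p=z_m+O(\varepsilon N)$. By \eqref{e:z} and \eqref{e:rough},
\begin{equation}\label{e:pv}
p=v_0+\mu_mr_0+O(M+\varepsilon N),\qquad p=v_j+O(N)\quad(0\le j\le m).
\end{equation}

Let $w^*\in\zer G$ and $\delta=\mu_m-(c-1)>0$. By \eqref{e:cohypo}, $\scal{r_j}{v_j-w^*}\ge-(c-1)\|r_j\|^2$. Together with \eqref{e:pv}, this gives $\scal{r_j}{p-w^*}\ge-KN^2$ for every $j$, and
\[
\scal{r_0}{p-w^*}\ge\delta\|r_0\|^2-KN(M+\varepsilon N)\ge\delta N^2-KN(M+\varepsilon N).
\]
The last inequality uses $\|r_0\|^2\ge N^2-M^2-K\varepsilon N^2$ and $M\le N$. Recall that $0\le\eta_j\le\varepsilon$ for $j\ge1$ and that $\Pi^{-1}\le\varepsilon$. From \eqref{e:p} and Young's inequality we get, for small $\varepsilon$,
\begin{equation}\label{e:fejer}
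\Pi\big(\|p^+-w^*\|^2-\|p-w^*\|^2\big)\le-2\delta N^2+KNM+K\varepsilon N^2\le-\delta N^2+KM^2 .
\end{equation}

In sweep $0$ all the $z_j$ equal $\ox_1$. As $G_jw^*=0$ for every $j$, we have $N_0\le K\|\ox_1-w^*\|$. Now sum \eqref{e:fejer} over $k\le\ell$ and insert \eqref{e:track}. For small $\varepsilon$ the term $K\varepsilon^2\sum_{k\le\ell}N_k^2$ is absorbed. Letting $\ell\to\infty$, we find
\begin{equation}\label{e:sum}
\sum_{k\ge0}N_k^2\le K\varepsilon^{-m-1}\|\ox_1-w^*\|^2 .
\end{equation}

\medskip\noindent\textbf{Step 4: conclusions.}
The rest of the argument follows the pattern of \cite{DY,CVY}.

1: Let iteration $n$ belong to sweep $k$. By \eqref{e:z}, \eqref{e:rough} and \eqref{e:pv}, the points $\ox_n$, $\ox_{n+1}$ and $w_n$ are within $KN_k$ of $p_k$, and $\|x_n-y_n\|=\|Gw_n\|\le KN_k$. The claim follows from \eqref{e:sum}.

2 \& 3: By \eqref{e:fejer} and \eqref{e:sum}, the positive parts of the increments of $\|p_k-w^*\|^2$ are summable, so this sequence converges. Since $N_k\to0$, the sequence $\|w_n-w^*\|$ converges as well, for every $w^*\in\zer G$. In particular $(w_n)$, $(x_n)$ and $(Qx_n)$ are bounded.

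Put $x^*=J_{\gamma B}w^*$ and apply \eqref{e:id} to the pair $(w_n,w^*)$:
\begin{equation}\label{e:gap}
I_{A,n}+I_{B,n}+\gamma\scal{x_n-x^*}{Qx_n-Qx^*}
=\scal{Gw_n}{w_n-w^*-Gw_n+\gamma(Qx_n-Qx^*)}\to0 .
\end{equation}
The three terms on the left are nonnegative, so each tends to $0$. Cocoercivity gives $Qx_n\to Qx^*$. Set
\[
u_n=\gamma^{-1}(w_n-x_n)\in Bx_n,\qquad u_n'=\gamma^{-1}(x_n-y_n)-u_n-Qx_n\in Ay_n .
\]
Suppose that $(x_n,u_n)\weakly(\hat x,\hat u)$ along a subsequence. Then $y_n\weakly\hat x$ along that subsequence, and $Q\hat x=Qx^*$ by weak--strong closedness. The operator
\[
(y,u)\mapsto(Ay+u)\times(B^{-1}u-y)
\]
is maximally monotone. Its value at $(y_n,u_n)$ contains $(u_n'+u_n,\,x_n-y_n)$, which converges strongly to $(-Q\hat x,0)$. Hence $-\hat u-Q\hat x\in A\hat x$ and $\hat u\in B\hat x$. By \eqref{e:zer}, $\hat w=\hat x+\gamma\hat u$ lies in $\zer G$, and $\hat x=J_{\gamma B}\hat w$.

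As $(x_n,u_n)$ is bounded, every weak sequential cluster point of $(w_n)$ is such a $\hat w$. Opial's lemma gives $w_n\weakly w\in\zer G$, and so $\ox_n\weakly w$. The only weak sequential cluster point of $(x_n)$ is then $x^\star=J_{\gamma B}w$. Thus $x_n\weakly x^\star$ and $y_n\weakly x^\star$.

4: Take $w^*=w$ in \eqref{e:gap}. We have $x_n\weakly x^\star$ and $Qx_n\to Qx^\star$, which settles the demiregular case. If $A$ is uniformly monotone at $x^\star$, then $\gamma\phi(\|y_n-x^\star\|)\le I_{A,n}\to0$, so $y_n\to x^\star$ and $x_n\to x^\star$. If $B$ is, then $\gamma\phi(\|x_n-x^\star\|)\le I_{B,n}\to0$. \qed

\section{Convex Optimization Applications}\label{s:cvx}

For Problem~\ref{p:cvx} we take $A=\partial f$, $B=\partial g$ and $Q=\nabla h$. The two resolvent steps of Algorithm~\ref{a:ifdr} become
\[
x_n=\prox_{\gamma g}w_n,\qquad y_n=\prox_{\gamma f}\big(2x_n-w_n-\gamma\nabla h(x_n)\big).
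\]
The next result extends the range $\gamma L<2$ of \cite[Theorem~2]{CVY}.

\begin{theorem}\label{t:cvx}
Let $0<\gamma L<12+8\sqrt2$, and choose the parameters as in Theorem~\ref{t:main} with $\beta=1/L$. Then $\sum_n\|\ox_{n+1}-\ox_n\|^2<+\infty$, the sequence $(\ox_n)$ converges weakly to some $w$, and $(x_n)$ converges weakly to $\prox_{\gamma g}w$, which minimizes $f+g+h$. If $\gamma L<8$, the single inertial term of Remark~\ref{r:one} suffices.
\end{theorem}

\begin{proof}
By the Baillon--Haddad theorem \cite{BC}, $\nabla h$ is $1/L$-cocoercive. Every zero of $\partial f+\partial g+\nabla h$ is a minimizer. Apply Theorem~\ref{t:main}.
\end{proof}

\section{Worst-Case Examples}\label{s:ex}

\subsection{Nonnegative inertia}

\begin{proposition}\label{pr:pos}
Let $\gamma\ge4\beta$. There is an instance of Problem~\ref{p:mono} in $\RR^2$ with $\mathcal X^\star=\{0\}$ such that Algorithm~\ref{a:ifdr}, with $m=1$, any $\tau_n\ge0$ and any $\lambda_n\in\RR$, satisfies $\|x_n\|\ge\|\ox_1\|/\sqrt2$ for all $n$.
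\end{proposition}

\begin{proof}
Identify $\RR^2$ with $\mathbb C$. Let $A$ and $B$ be multiplication by $\mathrm i/\gamma$, and let $Q$ be multiplication by $(2-2\mathrm i)/\gamma$. Then $Q$ is $\gamma/4$-cocoercive and $A+B+Q=(2/\gamma)\Id$. We find $x_n=w_n/(1+\mathrm i)$, $y_n=\mathrm ix_n$ and $\ox_{n+1}=(1+\mathrm i\lambda_n)w_n$. If $|\ox_n|\ge|\ox_{n-1}|$, as is the case for $n=1$, then
\[
|\ox_{n+1}|\ge|w_n|\ge(1+\tau_n)|\ox_n|-\tau_n|\ox_{n-1}|\ge|\ox_n| .
\]
By induction, $|w_n|\ge|\ox_1|$ for all $n$.
\end{proof}

\subsection{Arbitrary inertia}

Whatever the number of inertial terms, and however the parameters are chosen, the iterates of Algorithm~\ref{a:ifdr} satisfy
\begin{equation}\label{e:span}
w_n\in\ox_1+\operatorname{span}\{Gw_1,\dots,Gw_{n-1}\}.
\end{equation}
This covers parameters that depend on the iterates, such as the adaptive restart of \cite{CVY}. The next theorem shows that the ranges in Theorems~\ref{t:main} and~\ref{t:cvx} cannot be enlarged. Its first part uses a tridiagonal operator, as do the classical lower bounds for first-order methods \cite{Nes}.

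\begin{theorem}\label{t:lower}
Let $\gamma L\ge12+8\sqrt2$. Each statement below holds for an instance of Problem~\ref{p:cvx} in which $f$ and $g$ are indicator functions of closed subspaces, $h$ is quadratic, and $0$ is the only solution.
\begin{enumerate}
\item There are an instance in $\ell^2\times\ell^2$ and a point $\ox_1$ such that, for every sequence satisfying \eqref{e:span}, $\|Gw_n\|\ge1/\sqrt2$ for all $n$ and no subsequence of $x_n=\prox_{\gamma g}w_n$ converges weakly to $0$.
\item For every $m$ and all real parameters $\tau_{n,i}$, $\lambda_n$ that are periodic in $n$, there are an instance in $\RR^2$ and a starting point for which $x_n\not\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $W$ be a self-adjoint operator with $\|W\|\le1$ on a real Hilbert space $\mathcal K$, and set $D=c_\star^{-1}W-(1-c_\star^{-1})\Id$. Then $\|D\|\le1$. Since $c_\star-\sqrt2(c_\star-1)=-1$,
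\begin{equation}\label{e:D}
c_\star(\Id+\sqrt2D)=\sqrt2\,W-\Id .
\end{equation}
On $\HH=\mathcal K\times\mathcal K$, let $f$ and $g$ be the indicator functions of the diagonal and of $\mathcal K\times\{0\}$, respectively. These subspaces meet only at $0$. Let $h(x)=\frac12\scal x{Qx}$, where
\[
Q=\frac{2c_\star}\gamma(\Id+R),\qquad R=\frac1{\sqrt2}\begin{pmatrix}D&D\\D&-D\end{pmatrix}.
\]
The operator $R$ is self-adjoint and $R^2=\operatorname{diag}(D^2,D^2)$, so $\|R\|\le1$. Thus $h$ is convex and $\|Q\|\le4c_\star/\gamma\le L$. Clearly $0\in\partial f(0)+\partial g(0)+\nabla h(0)$.

Write $[p,q]$ for the point $(p,p-q)\in\HH$. If $w=[p,q]$, then $x=\prox_{\gamma g}w=(p,0)$. By \eqref{e:D}, the two components of $2x-w-\gamma Qx$ add up to $q-2(\sqrt2Wp-p)$. The projection of this point onto the diagonal is therefore $(\xi,\xi)$ with $\xi=q/2-\sqrt2Wp+p$, and
\begin{equation}\label{e:G}
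G[p,q]=(p-\xi,-\xi)=\big[\sqrt2\,Wp-q/2,\ p\big].
\end{equation}
In particular $\|G[p,q]\|\ge\|p\|/\sqrt2$.

1: Let $\mathcal K=\ell^2$ with orthonormal basis $(\mathsf e_k)_{k\ge1}$. Put $\mathsf e_0=0$ and $W\mathsf e_k=(\mathsf e_{k-1}+\mathsf e_{k+1})/2$ for $k\ge1$. By \eqref{e:G}, the vectors $\varphi_k=[\mathsf e_{k+1},\sqrt2\,\mathsf e_k]$ satisfy
\[
G\varphi_k=\varphi_{k+1}/\sqrt2\qquad\forall k\ge0 .
\]
Take $\ox_1=\varphi_0$. As $G$ is linear, \eqref{e:span} and induction give $w_n\in\varphi_0+\operatorname{span}\{\varphi_k\mid k\ge1\}$. Hence $x_n=(p_n,0)$ with $\scal{p_n}{\mathsf e_1}=1$ for all $n$. Both claims follow.

2: Let $\mathcal K=\RR$ and $W=\cos\theta$. By \eqref{e:G}, the complexification of $G$ has the eigenvector $[\zeta,1]$ with eigenvalue $\zeta=e^{\mathrm i\theta}/\sqrt2$. We have $w_n=P_n(G)\ox_1$, where the real polynomials $P_n$ depend only on the parameters and $P_n(0)=1$. Since the parameters are bounded, the functions
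\[
\psi_n(\theta)=n^{-1}\log|P_n(e^{\mathrm i\theta}/\sqrt2)|
\]
are bounded above, uniformly in $n$ and $\theta$.

Suppose that $x_n\to0$ for every $\theta$ and every starting point. Starting from the real and imaginary parts of the eigenvector, we get $P_n(\zeta)\to0$. Along each residue class modulo the period, $P_n(\zeta)$ obeys a linear recurrence with constant coefficients. Such a sequence, if it tends to zero, does so geometrically. Hence $\limsup_n\psi_n(\theta)<0$ for every $\theta$. On the other hand, $\int_0^{2\pi}\psi_n\,d\theta\ge0$ by Jensen's formula. Fatou's lemma then gives $\int_0^{2\pi}\limsup_n\psi_n\,d\theta\ge0$, a contradiction.
\end{proof}

\end{document}
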